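# SHARP DIMENSION-INDEPENDENT RATES FOR AN INEXACT NEWTON METHOD THAT REUSES ONE FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $z^*$ solve $F(z)=0$, with $F'(z^*)$ nonsingular and $F'$ Lipschitz continuous with constant $L$ on a ball around $z^*$ that contains $z_0$. Put $\omega=L\|F'(z^*)^{-1}\|$ and let $\omega\|z_0-z^*\|\le\theta$. Forsgren showed that, for $z_0$ near $z^*$, $2^p-1$ solves with the single matrix $F'(z_0)$ give an error of at most $M^{2^p-1}\|z_0-z^*\|^{2^p}$, with a constant $M>8\omega$. We show that a minimum-residual variant with $O(p)$ iterations attains $M=\omega$ if $\theta\le1/5$. For any known $\theta<1$, a starting phase yields an error bound $\theta^s$ after $s$ solves, up to a polynomial factor in $s$. If $F$ is a gradient and $F'(z^*)$ is positive definite, the rate per solve improves from $\theta$ to
$$\gamma(\theta)=\frac{\sqrt3\,\theta}{\sqrt{4-\theta^2}+2\sqrt{1-\theta^2}} .$$
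For $\theta\le1/5$ and large $p$ this gives $M=0.44\,\omega$, which is below the worst-case constant $\omega/2$ of Newton's method itself. Both rates are the best possible dimension-independent rates among span methods, which build their steps from solves with $F'(z_0)$ applied to linear combinations of values of $F$.

## 1. Introduction

We study how accurately a nonlinear equation
$$F(z)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$
can be solved when the only matrix that is factorized is the Jacobian at the initial point $z_0$. We use the usual hypotheses for the local analysis of Newton's method, with the neighborhood written out.

**Assumption 1.1.** $F(z^*)=0$ and $F'(z^*)$ is nonsingular. The positive constants $L$, $\omega$ and $\theta$ satisfy $L\|F'(z^*)^{-1}\|\le\omega$ and $\theta<1$. The Jacobian $F'$ exists and is Lipschitz continuous with constant $L$ on an open set containing the ball $B=\{z:\omega\|z-z^*\|\le\theta\}$, and $z_0\in B$.

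Some results concern minimization, where $F$ is a gradient.

**Assumption 1.2.** $F'(z)$ is symmetric on the open set of Assumption 1.1, and $F'(z^*)$ is positive definite.

It is classical that $s$ simplified Newton steps, which use $F'(z_0)$ in place of $F'(z_k)$, give an error of order $s+1$; see Traub [14] and Shamanskii [13]. Forsgren [7] instead applies $2^k$ steps of iterative refinement, based on $F'(z_0)$, to the $k$th Newton equation. This is an inexact Newton method in the sense of Dembo, Eisenstat and Steihaug [4].

**Theorem 1.1 (Forsgren [7, Theorem 3.1]).** *Let $\omega=L\|F'(z^*)^{-1}\|$ and $M=C+8\omega$, where $C>0$ is a constant in the quadratic error bound for Newton's method. For $z_0$ in a neighborhood of $z^*$ on which $M\|z_0-z^*\|<1$, the first $p$ iterations use $2^p-1$ solves with $F'(z_0)$ and give a point $z$ with*
$$\|z-z^*\|\le M^{2^p-1}\|z_0-z^*\|^{2^p}. \tag{1.2}$$

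The constant $M$ enters once per solve. It also confines the theorem to $\omega\|z_0-z^*\|<1/8$. For comparison, Newton's method has the asymptotic constant $\omega/2$ and the sharp convergence radius $2/(3\omega)$; see Traub and Woźniakowski [15]. It is remarked in [7] that the inexact method should not be expected to match Newton's constant.

Reuse of a factorization has been analyzed in several other forms. Deng and Wang [5] use it to precondition conjugate gradients, and study the resulting arithmetic efficiency. For strongly convex minimization, Doikov, Chayti and Jaggi [6, Theorem 5.1] guarantee a factor $1/2$ per solve in the first cycle, under a gradient bound that implies $\omega\|z_0-z^*\|\le1/6$. Quasi-Newton updates give superlinear rates [9, 11], but these bounds involve the dimension or a Frobenius norm. Our bounds depend on neither, nor on the condition number of $F'(z^*)$.

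We keep the outer iteration of [7] and change how the solves are combined. At iteration $k$, compute
$$F'(z_0)v_{k,0}=F(z_k),\qquad F'(z_0)v_{k,i}=F'(z_k)v_{k,i-1},\quad i=1,\dots,m_k-1. \tag{1.3a}$$
Then let $z_{k+1}=z_k+d_k$, where
$$d_k\ \text{ minimizes }\ \|F(z_k)+F'(z_k)d\|\ \text{ over }\ d\in\operatorname{span}\{v_{k,0},\dots,v_{k,m_k-1}\}. \tag{1.3b}$$
This is the well-known Newton–GMRES step with right preconditioner $F'(z_0)$; see Brown and Saad [3] and Saad [12]. With $s_k=m_0+\dots+m_{k-1}$, we consider the two schedules
$$m_k=2^k, \tag{1.4}$$
$$m_0=1,\qquad m_k=\lceil s_k/2\rceil,\quad k\ge1. \tag{1.5}$$
Under (1.5), $z^{(s)}$ denotes the point obtained after exactly $s$ solves, the last $m_k$ being reduced if necessary. Since $s_k\ge(3/2)^{k-1}$, this takes at most $2+\log_{3/2}s$ iterations.

Our contribution is to determine the rates. Let
$$\gamma(\theta)=\frac{\sqrt3\,\theta}{\sqrt{4-\theta^2}+2\sqrt{1-\theta^2}},\qquad\text{so that}\qquad \frac\theta3\le\frac{\sqrt3}{4}\theta\le\gamma(\theta)\le\theta. \tag{1.6}$$
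Under Assumption 1.1 we prove the following.

- If $\theta\le1/5$, then (1.2) holds with $M=1.1\,\omega$ for schedule (1.4), which has the same numbers of iterations and solves as Theorem 1.1. It holds with $M=\omega$ for schedule (1.5). Under Assumption 1.2 and for large $p$, schedule (1.5) gives $M=0.44\,\omega$. No constant of the problem has to be known (Theorem 3.1 and Corollary 3.1).
- For any known $\theta<1$, the rate per solve is $\theta$, and it is $\gamma(\theta)$ under Assumption 1.2, up to a polynomial factor in the number of solves (Theorem 3.2).
- No span method (Definition 4.1) has a better dimension-independent rate in either case (Theorem 4.1).

All norms are Euclidean.

## 2. Estimates for one step

The step (1.3) is invariant under translation and scaling. In the proofs of Sections 2 and 3 we therefore replace $F$ by $x\mapsto(\omega^2/L)F(z^*+x/\omega)$. Thus
$$z^*=0,\qquad L=\omega=1,\qquad\|F'(0)^{-1}\|\le1.$$
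Assumption 1.1 and this normalization are in force throughout this section. For $u,z\in B$ we have the standard estimates
$$\|F'(z)^{-1}\|\le\frac1{1-\|z\|},\qquad\|F(u)-F(z)-F'(z)(u-z)\|\le\tfrac12\|u-z\|^2. \tag{2.1}$$
We write $J=F'(z_0)$, $K=F'(z_k)$, $r=F(z_k)+Kd_k$ and $b_k=\max\{\|z_k\|,\|F(z_k)\|\}$. If iteration $k$ uses $m$ solves, then
$$\|r\|=\min\{\|q(KJ^{-1})F(z_k)\|:\ \deg q\le m,\ q(0)=1\}. \tag{2.2}$$

We start with an elementary inequality.

**Lemma 2.1.** *If $\|x-u\|\le\eta\|u\|$ with $0\le\eta<1$, then $\|x-(1-\eta^2)u\|\le\eta\|x\|$.*

**Proof.** With $h=1-\eta^2$, expansion gives $\|x-hu\|^2-\eta^2\|x\|^2=h\,(\|x-u\|^2-\eta^2\|u\|^2)$. ∎

**Lemma 2.2.** *Let $b_k\le a\le\theta$, and let iteration $k$ use $m$ solves. Put*
$$\eta=\frac{\theta+a}{1-a},\qquad a_+=\frac{\|r\|}{1-a}+\frac{a^2}{2(1-a)^2}.$$
*Then $\|r\|\le\eta^ma$ and $\|z_{k+1}\|\le a_+$. If $z_{k+1}\in B$, and in particular if $a_+\le\theta$, then $b_{k+1}\le a_+$.*

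**Proof.** If $\eta\ge1$, take $q=1$ in (2.2). Otherwise, let $x$ be any vector and $u=KJ^{-1}x$. Then $x-u=(J-K)K^{-1}u$, so $\|x-u\|\le\eta\|u\|$. Lemma 2.1 gives $\|I-(1-\eta^2)KJ^{-1}\|\le\eta$, and we take $q(t)=(1-(1-\eta^2)t)^m$. In both cases $\|r\|\le\eta^ma$.

Since $z_{k+1}=K^{-1}(r+Kz_k-F(z_k))$, (2.1) gives $\|z_{k+1}\|\le(\|r\|+a^2/2)/(1-a)\le a_+$.

By (1.3b), $Kd_k$ is an orthogonal projection of $-F(z_k)$. Hence $\|d_k\|\le a/(1-a)$. If $z_{k+1}\in B$, then (2.1) gives $\|F(z_{k+1})\|\le\|r\|+\|d_k\|^2/2\le a_+$. ∎

Under Assumption 1.2, the eigenvalues of $J-F'(0)$ lie in $[-\theta,\theta]$. The usual Chebyshev estimate on this interval gives a rate of about $\theta/2$. The next lemma shows that, on a hyperplane, an interval of length at most $\sqrt3\,\theta$ suffices.

The reason is the symmetry of the third derivative. Hildebrand [8, Section 3] considers this constraint in his analysis of a damped Newton step, and describes it explicitly in two variables. What we use is that a single interval serves for all directions orthogonal to $z_0$.

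For $\psi\in[\pi/3,2\pi/3]$, let
$$\lambda_\pm=\cos(\psi\mp\pi/3)=\tfrac12\cos\psi\pm\tfrac{\sqrt3}2\sin\psi,\qquad\chi=\cos3\psi.$$
Then $\lambda_+\in[\frac12,1]$, $\lambda_-\in[-1,-\frac12]$ and $\chi=3\lambda_\pm-4\lambda_\pm^3$. Consequently, for all real $\xi$,
$$1-\chi\xi^3-3\xi(1-\xi^2)\lambda_\pm=(1+\lambda_\pm\xi)(1-2\lambda_\pm\xi)^2. \tag{2.3}$$

**Lemma 2.3.** *Let Assumption 1.2 hold, and write $z_0=\|z_0\|e$ with $\|e\|=1$. There is a $\psi\in[\pi/3,2\pi/3]$ such that*
$$\theta\lambda_-\le v^T(J-F'(0))v\le\theta\lambda_+\qquad\text{for all unit vectors }v\perp e.$$

**Proof.** Let $F_\varepsilon$ be a mollification of $F$. For small $\varepsilon$ it is smooth near the segment from $0$ to $z_0$, and its Jacobian is symmetric and 1-Lipschitz there. Hence the trilinear form
$$T_\varepsilon[u,v,w]=\int_0^1w^TF_\varepsilon''(tz_0)[u,v]\,dt$$
is symmetric in all three arguments and has norm at most one. Let $T$ be a limit point as $\varepsilon\to0$. It has the same two properties, and
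$$v^T(J-F'(0))v=\|z_0\|\,T[e,v,v].$$

Choose $\psi$ so that $\chi=T[e,e,e]$. Let $v\perp e$ be a unit vector and put $\lambda=T[e,v,v]$. For $|\xi|<1$, averaging $T[u,u,u]\le1$ over the two unit vectors $u=\xi e\pm\sqrt{1-\xi^2}\,v$ gives $\chi\xi^3+3\xi(1-\xi^2)\lambda\le1$. By (2.3),
$$3\xi(\lambda-\lambda_\pm)\le\frac{(1+\lambda_\pm\xi)(1-2\lambda_\pm\xi)^2}{1-\xi^2}.$$
Let $\xi\to1/(2\lambda_\pm)$. The right-hand side tends to zero. This is also true when $|\lambda_\pm|=1/2$, since the numerator has a double zero. Thus $\lambda_-\le\lambda\le\lambda_+$. The claim follows because $\|z_0\|\le\theta$ and $\lambda_-<0<\lambda_+$. ∎

To identify the worst $\psi$, put
$$\tilde\theta=\frac{\sqrt3\,\theta}{\sqrt{4-\theta^2}}\le\theta,\qquad g(x)=\frac{x}{1+\sqrt{1-x^2}}.$$
Then $\gamma(\theta)=g(\tilde\theta)$. The Cauchy–Schwarz inequality gives $\sqrt{4-\theta^2}\sin\psi-\theta\cos\psi\le2$, that is,
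$$\frac{\theta(\lambda_+-\lambda_-)}{2+\theta(\lambda_++\lambda_-)}=\frac{\sqrt3\,\theta\sin\psi}{2+\theta\cos\psi}\le\tilde\theta,\qquad\text{with equality if }\cos\psi=-\theta/2. \tag{2.4}$$

**Lemma 2.4.** *Let $\theta\le\bar\theta<1$. Let $\rho=\theta$, or let Assumption 1.2 hold and $\rho=\gamma(\theta)$. There is a $\kappa\ge1$, depending only on $\bar\theta$, with the following property. If iteration $k$ uses $m$ solves and*
$$b_k\le a,\qquad ma\le\theta(1-\bar\theta)/4,\qquad a\le\rho^m, \tag{2.5}$$
*then the number $a_+$ of Lemma 2.2 satisfies $a_+\le\kappa\rho^ma$.*

**Proof.** From (2.5) we obtain
$$ma\le\tfrac1{16},\qquad a\le\frac{\theta}{4m},\qquad\eta\le2\theta,\qquad\eta\le\frac{1+\bar\theta}2.$$
Thus $a_+\le2\|r\|+a^2\le2\|r\|+\rho^ma$. It suffices to bound $\|r\|$ by $\rho^ma$ times a constant that depends only on $\bar\theta$.

Lemma 2.2 gives $\|r\|\le e^{1/4}\frac{16}{15}\theta^ma\le2\theta^ma$. This settles the case $\rho=\theta$. By (1.6), it also settles the case $\rho=\gamma(\theta)$ with $m\le2$.

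Now let $\rho=\gamma(\theta)$ and $m\ge3$. We have $J\succeq(1-\theta)I$ and $K\succeq(1-a)I$. The eigenvalues $\mu_1\le\dots\le\mu_n$ of $K^{-1}J$ lie in $[1-\eta,1+\eta]$. By Lemma 2.3, for nonzero $v\perp e$ the quotient $v^TJv/v^TKv$ lies in $[\mu_-,\mu_+]$, where
$$\mu_\pm=1+\frac{\theta\lambda_\pm\pm a}{1-a}\in[1-\eta,1+\eta].$$
By the Courant–Fischer theorem, this interval contains $\mu_2,\dots,\mu_{n-1}$. Let
$$x=\frac{\mu_+-\mu_-}{\mu_++\mu_-}=\frac{\sqrt3\,\theta\sin\psi+2a}{2+\theta\cos\psi-2a}.$$
Then $x\le\eta$. The last denominator is at least $11/8$, so (2.4) gives $x\le\tilde\theta+3a$. Let $\Lambda$ be the Lipschitz constant of the increasing function $g$ on $[0,(1+\bar\theta)/2]$. Since $a\le\rho/m$,
$$g(x)\le\rho+3\Lambda a\le\rho\,(1+3\Lambda/m).$$

Let $q_0$ be the Chebyshev polynomial of degree $m-3$ for the interval $[1/\mu_+,1/\mu_-]$, scaled so that $q_0(0)=1$. On that interval the standard bound (see, e.g., [12]) gives
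$$|q_0|\le2g(x)^{m-3}\le2e^{3\Lambda}\rho^{m-3}.$$
We remove the two remaining eigenvalues by linear factors, as in Axelsson and Lindskog [1]. Put
$$q_1(t)=(1-\mu_1t)(1-\mu_nt)q_0(t),\qquad q(t)=(1-t)q_1(t).$$
Then
$$q(KJ^{-1})=(J-K)J^{-1/2}\,q_1(J^{-1/2}KJ^{-1/2})\,J^{-1/2}.$$
The symmetric matrix $J^{-1/2}KJ^{-1/2}$ has the eigenvalues $1/\mu_j$. Hence (2.2) gives
$$\|r\|\le\frac{2\theta}{1-\theta}\left(\frac{2\eta}{1-\eta}\right)^2 2e^{3\Lambda}\rho^{m-3}a.$$
Since $\eta\le2\theta\le6\rho$ and $1-\eta\ge(1-\bar\theta)/2$, this is the required bound. ∎

For large $\theta$, a full Newton step may leave $B$. The next lemma provides a substitute. Its first step is the pole-shifting argument from the proof of Runge's theorem.

**Lemma 2.5.** *For every $\varepsilon>0$ there is a procedure, depending only on $\theta$ and $\varepsilon$, that uses a fixed number $N$ of solves with $J$ and returns $\hat z\in B$ with $\max\{\|\hat z\|,\|F(\hat z)\|\}\le\varepsilon$.*

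**Proof.** Let $\Gamma=(1+\theta)/(1-\theta)$. For $z\in B$ and $t\in[0,1]$, put $A=J^{-1}F'(z)$ and $A_t=I+t(A-I)$. The matrices $J$ and $JA_t$ are both within $\theta$ of $F'(0)$. It follows that $\|A\|$, $\|A-I\|$ and $\|A_t^{-1}\|$ are at most $\Gamma$.

Call a matrix function *approximable* if it is a limit of fixed real polynomials in $A$, uniformly over all dimensions, all normalized problems with the given $\theta$, and all $z\in B$. This property is preserved by linear combinations, products and uniform limits. For $0\le t'-t\le1/(2\Gamma^2)$, the series
$$A_{t'}^{-1}=\sum_{i\ge0}\big((t-t')A_t^{-1}(A-I)\big)^iA_t^{-1}$$
converges uniformly. Starting from $A_0^{-1}=I$, finitely many such steps show that $A^{-1}$ is approximable.

Put $\eta=\theta/(2-\theta)$ and $h=1-\eta^2$. Fix a polynomial $q$ with $\|I-q(A)A\|\le(1-\eta)/4$ for all such $A$, and consider the step
$$z_+=z-h\,q(A)J^{-1}F(z).$$
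It uses $1+\deg q$ solves.

To estimate $z_+$, let $u=F'(z)^{-1}F(z)$ and $\bar K=\int_0^1F'(tz)\,dt$. Then $F(z)=\bar Kz$, so $z-u=\bar K^{-1}(F'(z)-\bar K)u$. Since $\bar K$ is within $\theta/2$ of both $F'(0)$ and $F'(z)$, we have $\|z-u\|\le\eta\|u\|$. Lemma 2.1 gives $\|z-hu\|\le\eta\|z\|$, and therefore $h\|u\|\le2\|z\|$. As $J^{-1}F(z)=Au$,
$$\|z_+\|\le\eta\|z\|+\tfrac{1-\eta}4\,h\|u\|\le\tfrac{1+\eta}2\|z\|.$$
A fixed number of these steps from $z_0$ thus gives a point $z$ with $2\Gamma\|z\|\le\min\{\varepsilon,\theta\}$.

Finally, let $w=J^{-1}F(z)$ and $\hat z=z-w$. Then $\|w\|=\|J^{-1}\bar Kz\|\le\Gamma\|z\|$, so $\|\hat z\|\le2\Gamma\|z\|$. Moreover,
$$F(\hat z)=\int_0^1\big(J-F'(z-tw)\big)w\,dt,$$
which has norm at most $2\theta\Gamma\|z\|\le\varepsilon$. ∎

## 3. Error bounds for a cycle

We first treat the method (1.3) without a starting phase.

**Theorem 3.1.** *Let Assumption 1.1 hold with $\theta\le1/5$. Then the iterates remain in $B$, and the following bounds hold.*

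*(i) With schedule (1.4), $\ \omega\|z_p-z^*\|\le(1.1\,\theta)^{2^p-1}\theta$ for all $p\ge1$.*

*(ii) With schedule (1.5), $\ \omega\|z^{(s)}-z^*\|\le\theta^{s+1}$ for all $s\ge1$.*

*(iii) With schedule (1.5) and under Assumption 1.2, $\ \omega\|z^{(s)}-z^*\|\le c\,s^c\,\gamma(\theta)^s\,\theta$ for all $s\ge1$, where $c$ is an absolute constant.*

**Proof.** Iteration 0 is an exact Newton step. By (2.1), $\|z_1\|\le\frac58\theta^2\le\theta/8$ and $\|F(z_1)\|\le\frac12(9\theta/8)^2$. Thus $b_1\le0.64\,\theta^2$.

Suppose that $b_k\le\alpha\theta^{s+1}$ with $\alpha\le5^s$, and that iteration $k$ uses $m\le s+1$ solves. Lemma 2.2 with $a=\alpha\theta^{s+1}$, together with $\theta\le1/5$, gives $a_+\le\Phi(\alpha,s,m)\,\theta^{s+m+1}$, where
$$\Phi(\alpha,s,m)=\alpha\,\frac{(1+\alpha5^{-s})^m}{(1-\alpha5^{-s-1})^{m+1}}+\frac{\alpha^2\,5^{m-s-1}}{2(1-\alpha5^{-s-1})^2}. \tag{3.1}$$
Every bound on $a_+$ obtained from (3.1) below is at most $\theta$, and so also bounds $b_{k+1}$.

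(i) Here $s_k=2^k-1$ and $m_k=s_k+1$. Direct evaluation gives
$$\Phi(0.64,1,2)<1.1,\qquad\Phi(1.1,3,4)<1.76<1.1^7.$$
Hence $b_k\le1.1^{s_k}\theta^{s_k+1}$ for $k=1,2,3$.

For $s\ge7$, $m=s+1$ and $\alpha=1.1^s$, the first fraction in (3.1) is at most $\exp(2(s+1)\,0.22^s)<1.001$. The same bound holds for $(1-\alpha5^{-s-1})^{-2}$. Since $1/\alpha<0.52$,
$$\Phi(\alpha,s,s+1)\le1.001\,(\alpha+\alpha^2/2)\le1.1\,\alpha^2=1.1^{2s+1}.$$
The claim follows by induction.

(ii) The pairs $(s_k,m_k)$ for $k=1,2,3$ are $(1,1)$, $(2,1)$ and $(3,2)$, and $s_4=5$. Direct evaluation gives
$$\Phi(0.64,1,1)<0.81,\qquad\Phi(0.81,2,1)<0.87,\qquad\Phi(0.87,3,2)<0.91.$$
For $s\ge5$, $\alpha\le1$ and $m\le(s+1)/2$, we have $2m\le5^{s/2}$, and so
$$\Phi(\alpha,s,m)\le\alpha\big(\exp(2m5^{-s})+5^{-s/2}\big)\le\alpha\exp(2\cdot5^{-s/2}).$$
The numbers $s_k$ are distinct, and $0.91\exp\big(2\sum_{s\ge5}5^{-s/2}\big)<0.98$. By induction, the coefficient $\alpha$ stays below one, so $b_k\le\theta^{s_k+1}$ for all $k\ge1$. Since $\Phi$ increases with $m$, the bound also covers a shortened last iteration.

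(iii) Let $k\ge1$ and $m\le m_k$. Then $m\le s_k$ and $2m\le s_k+1$. The proof of (ii) gives
$$mb_k\le s_k\theta^{s_k+1}\le\theta/5,\qquad b_k\le\theta^{2m}\le\gamma(\theta)^m.$$
Thus (2.5) holds with $a=b_k$ and $\bar\theta=1/5$. The next iterate lies in $B$ by (ii), so Lemmas 2.2 and 2.4 give $b_{k+1}\le\kappa\,\gamma(\theta)^mb_k$, with $\kappa$ absolute. We have $b_1\le3\gamma(\theta)\theta$, and at most $1+\log_{3/2}s$ iterations follow the first. Hence
$$\|z^{(s)}\|\le3\,\kappa^{1+\log_{3/2}s}\,\gamma(\theta)^s\,\theta.\qquad ∎$$

In the form of Theorem 1.1, the result reads as follows.

**Corollary 3.1.** *Let Assumption 1.1 hold with $\theta\le1/5$. After $2^p-1$ solves with $F'(z_0)$, the bound (1.2) holds*

- *with $M=1.1\,\omega$ for schedule (1.4), which takes $p$ iterations;*
- *with $M=\omega$ for schedule (1.5), which takes at most $2+1.71p$ iterations;*
- *with $M=0.44\,\omega$ for schedule (1.5), if Assumption 1.2 holds and $p\ge p_0$, where $p_0$ is an absolute constant.*

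*If the cycle is repeated with one new factorization each time, the same bounds hold for every cycle.*

**Proof.** If $z_0\ne z^*$, apply Theorem 3.1 with $\theta$ decreased to $\omega\|z_0-z^*\|$. For the third claim, note that $\gamma(\theta)\le0.439\,\theta$ when $\theta\le1/5$, and that $cs^c\le(0.44/0.439)^s$ for large $s$. Each cycle ends in $B$, so the argument can be repeated. ∎

With a starting phase, both rates extend to every $\theta<1$.

**Theorem 3.2.** *For every $\theta\in(0,1)$ there are a method and a constant $c$, both depending only on $\theta$, with the following property. Under Assumption 1.1, the method uses $s\ge1$ solves with $F'(z_0)$, evaluates $F$ and $F'$ at no more than $c+\log_{3/2}s$ points, and returns a point $z$ with*
$$\omega\|z-z^*\|\le c\,s^c\,\theta^s.$$
*If Assumption 1.2 also holds, then $\omega\|z-z^*\|\le c\,s^c\,\gamma(\theta)^s$.*

**Proof.** Take $\kappa$ from Lemma 2.4 with $\bar\theta=\theta$, and take $s_k$ and $m_k$ from (1.5). Put $a_k=\varepsilon\kappa^{k-1}\rho^{s_k}$. We have $m_k\le s_k$, $s_k-m_k=\lfloor s_k/2\rfloor$ and $s_k\ge(3/2)^{k-1}$. Hence there is an $\varepsilon>0$, depending only on $\theta$, such that
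$$a_k\le\rho^{m_k},\qquad\kappa\,m_ka_k\le\theta(1-\theta)/4,\qquad k\ge1, \tag{3.2}$$
for both $\rho=\theta$ and $\rho=\gamma(\theta)$.

Replace iteration 0 by the procedure of Lemma 2.5 with tolerance $\varepsilon\gamma(\theta)$, and continue with (1.3) and the same numbers $m_k$. Let $\rho$ be the rate that applies to the problem. Then $b_1\le a_1$.

Suppose that $b_k\le a_k$ and that iteration $k$ uses $m\le m_k$ solves. By (3.2) and Lemma 2.4, $a_+\le\kappa\rho^ma_k\le\theta$. Lemma 2.2 then gives $b_{k+1}\le\kappa\rho^ma_k$, and the right-hand side equals $a_{k+1}$ when $m=m_k$.

The starting phase uses $N$ solves instead of one. After $s\ge N$ solves in total, the error is therefore at most $\varepsilon\kappa^{1+\log_{3/2}s}\rho^{s-N+1}$. For $s<N$, return $z_0$. Both cases are covered by a suitable $c$. ∎

## 4. Worst-case problems and lower bounds

We use two problems. The first gives a comparison with the classical methods.

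**Problem 4.1.** Let $n=1$, $F(z)=z-z^2/2$, $z^*=0$ and $z_0=\theta$. Assumptions 1.1 and 1.2 hold with $\omega=1$.

At $\theta=1$ the matrix $F'(z_0)$ is singular, so the range of $\theta$ in Theorem 3.2 cannot be enlarged.

Near the solution, simplified Newton steps and the refinement steps of [7] multiply the error by approximately $1-F'(0)/F'(z_0)=-\theta/(1-\theta)$. These iterations therefore cannot guarantee the rate $\theta$, and they do not contract there when $\theta>1/2$.

Each exact Newton step squares the quantity $z/(z-2)$. After $p\ge1$ Newton steps, the error thus satisfies
$$|z_p|\ge2\left(\frac\theta{2-\theta}\right)^{2^p}\ge\left(\frac\theta{2-\theta}\right)^{2^p-1}\theta.$$
For every $\theta\in(0,1)$ we have $\gamma(\theta)<\theta/(2-\theta)$, because $\sqrt{4-\theta^2}>\sqrt3$ and $2\sqrt{1-\theta^2}>\sqrt3\,(1-\theta)$. Hence, under Assumptions 1.1 and 1.2 and for all large $p$, one factorization and $2^p-1$ solves give a smaller worst-case error than $p$ exact Newton steps.

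The second problem gives lower bounds for the following class of methods.

**Definition 4.1.** A *span method* starts with $V_0=\{0\}$. Its $j$th solve is $F'(z_0)v_j=r_j$, where $r_j$ lies in the linear span of $\{F(z):z\in z_0+V_{j-1}\}$, and $V_j=V_{j-1}+\operatorname{span}\{v_j\}$. After $s$ solves, it returns a point of $z_0+V_s$.

The number of evaluations is unrestricted, and the coefficients may depend on $F$ in any way. Products $F'(z)v$ with $z\in z_0+V_{j-1}$ and $v\in V_{j-1}$ are admissible right-hand sides, since they are limits of difference quotients. The class contains the simplified Newton method, the method of [7] and the methods of Section 3.

Our construction reveals one coordinate per solve. It adapts the tridiagonal examples used for first-order methods; see Nesterov [10, Section 2.1].

**Problem 4.2.** Given $s\ge1$ and $\theta\in(0,1)$, put $\delta=1/(12s)$ and $\tau=\theta/(1+6\delta)$. Write $z=(\xi,y)\in\mathbb R\times\mathbb R^s$, and let $z_0=0$. Let $S$ be the shift matrix with $Se_i=e_{i+1}$ for $i<s$ and $Se_s=0$. With $t$ and $P$ as specified below, put
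$$u=\delta\sqrt{1-t^2}\,(1,t,\dots,t^{s-1})^T,\qquad W=(P-I)/\tau,\qquad z^*=(\tau,y^*),\qquad y^*=\tfrac12\tau^2u.$$

(a) Let $t=\tau$, $P=(1-\tau^2)(I-\tau S)^{-1}$ and
$$F(\xi,y)=\big(\xi-\tau,\ (P-\xi W)y-\tfrac12\xi^2u\big).$$

(b) Let $t=\gamma(\tau)$, and define $\lambda_\pm$ and $\chi$ as in Section 2 with $\cos\psi=-\tau/2$. Let
$$P=(1+t)^2(1+\tau\lambda_-)\big[(I-tS)^T(I-tS)\big]^{-1}.$$
Let $F=\nabla f$, where
$$f(\xi,y)=\beta\xi+\tfrac12(1+\chi\tau)\xi^2+\tfrac12y^TPy-\tfrac16\big(\chi\xi^3+3\xi\,y^TWy+3\xi^2u^Ty\big),$$
and $\beta$ is chosen so that $\partial f/\partial\xi$ vanishes at $z^*$.

**Theorem 4.1.** *Let $0<\theta\le\bar\theta<1$, $s\ge1$ and $\omega=(1+2\delta)/(1-2\delta)$. Both versions of Problem 4.2 satisfy Assumption 1.1, and version (b) satisfies Assumption 1.2. Every point $z$ returned by a span method after $s$ solves satisfies*
$$\omega\|z-z^*\|\ge\frac{\rho^s\,\theta}{c\,s},$$
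*where $\rho=\theta$ in (a), $\rho=\gamma(\theta)$ in (b), and $c$ depends only on $\bar\theta$.*

**Proof.** In both versions the $y$-part of $F$ is $(P-\xi W)y-\frac12\xi^2u$. Since $P-\tau W=I$, we have $F(z^*)=0$. Also $\|u\|\le\delta$. We first show that $L=1+2\delta$ is a Lipschitz constant for $F'$.

In (a), $W=(S-\tau I)(I-\tau S)^{-1}$. The identity
$$\|(I-\tau S)x\|^2-\|(S-\tau I)x\|^2=(1-\tau^2)(\|x\|^2-\|Sx\|^2)$$
shows that $\|W\|\le1$. The second derivative of $F$ maps unit vectors $(\xi,y)$ and $(\xi',y')$ to $(0,-\xi Wy'-\xi'Wy-\xi\xi'u)$, which has norm at most $1+\delta$.

In (b), the equality case of (2.4), with $\tau$ in place of $\theta$, and the identity $\tilde\tau=2t/(1+t^2)$ give
$$\frac{1+\tau\lambda_+}{1+\tau\lambda_-}=\frac{(1+t)^2}{(1-t)^2}.$$
The singular values of $I-tS$ lie in $[1-t,1+t]$. Hence the eigenvalues of the symmetric matrix $W$ lie in $[\lambda_-,\lambda_+]$, and $\|W\|\le1$.

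On the unit sphere, $y^TWy=(1-\xi^2)\lambda$ for some $\lambda\in[\lambda_-,\lambda_+]$. The right-hand side of (2.3) is nonnegative for $|\xi|\le1$, so linearity in $\lambda$ gives $\chi\xi^3+3\xi y^TWy\le1$. This cubic is odd, so its absolute value is at most one. Furthermore, $|3\xi^2u^Ty|\le2\delta$ on the sphere. By a theorem of Banach [2], a symmetric trilinear form $T$ on a Euclidean space has norm $\max_{\|v\|=1}|T[v,v,v]|$. Thus the third derivative of $f$ has norm at most $1+2\delta$.

Next we verify the remaining hypotheses. In both versions, the off-diagonal blocks of $F'(z^*)-I$ are zero, $-(Wy^*+\tau u)$ or its transpose. The only other nonzero entry is the leading entry $-u^Ty^*$ in (b). Hence
$$\|F'(z^*)-I\|\le\tfrac32\delta+\tfrac12\delta^2\le2\delta.$$
It follows that $L\|F'(z^*)^{-1}\|\le\omega$, and that $F'(z^*)$ is positive definite in (b). Since $\delta\le1/12$,
$$\omega\|z_0-z^*\|\le\frac{1+2\delta}{1-2\delta}\Big(1+\frac\delta2\Big)\tau\le(1+6\delta)\tau=\theta.$$

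We now bound the error. The matrix $F'(z_0)$ is block diagonal with second block $P$. The $y$-part of $F'(z_0)^{-1}F(\xi,y)$ is therefore
$$y-\frac\xi\tau(I-P^{-1})y-\tfrac12\xi^2P^{-1}u.$$
In both versions, $P^{-1}$ is tridiagonal and $P^{-1}u$ is a multiple of $e_1$. Let $X_0=\{0\}$ and $X_j=\{(\xi,y):y_i=0\text{ for }i\ge j\}$ for $1\le j\le s$. Then $F'(z_0)^{-1}F$ maps $X_{j-1}$ into $X_j$, and induction gives $V_j\subseteq X_j$.

The returned point thus has $y_s=0$. Using $t\le\tau\le\bar\theta$ and $\tau\ge2\theta/3$, we obtain
$$\omega\|z-z^*\|\ge|y_s^*|=\tfrac12\tau^2\delta\sqrt{1-t^2}\,t^{s-1}\ge\frac{\sqrt{1-\bar\theta^2}}{36\,s}\,t^s\,\theta.$$
Finally, $\log\rho$ is a Lipschitz function of $\log\theta$ for $\theta\in(0,\bar\theta]$, and $\log(\theta/\tau)\le1/(2s)$. Hence $(t/\rho)^s$ is bounded below by a positive constant that depends only on $\bar\theta$. ∎

**Corollary 4.1.** *Fix $\theta\in(0,1)$. Let $E_s$ be the infimum, over span methods with $s$ solves, of the worst-case value of $\omega\|z-z^*\|$ over problems of all dimensions that satisfy Assumption 1.1. Then $E_s^{1/s}\to\theta$. If the problems must also satisfy Assumption 1.2, then $E_s^{1/s}\to\gamma(\theta)$.*

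*Moreover, if $\mu<1$, span methods with $2^p-1$ solves cannot guarantee (1.2) with $M=\mu\omega$ for all large $p$ and all dimensions. This holds even if $\theta$ is allowed to shrink with $p$. Under Assumption 1.2, the same is true for $\mu<\sqrt3/4$.*

**Proof.** The limits follow from Theorems 3.2 and 4.1. For the second part we may take $\theta\le1/5$. With $s=2^p-1$, the bound (1.2) and Theorem 4.1 would give $(\rho/\theta)^s\le c\,s\,\mu^s$, with $c$ absolute. Here $\rho/\theta=1$ in the general case, and $\rho/\theta\ge\sqrt3/4$ under Assumption 1.2. In both cases the inequality fails for large $s$. ∎

## 5. Summary and discussion

For $\theta\le1/5$, the constant $C+8\omega$ of Theorem 1.1 has been replaced by $\omega$. This is the smallest multiple of $\omega$ that span methods can guarantee for all cycle lengths and dimensions. For every $\theta<1$, their optimal dimension-independent rate per solve is $\theta$ for general equations and $\gamma(\theta)$ for minimization. The factor $\sqrt3$ in $\gamma(\theta)$ comes from the symmetry of the third derivative, and it is what brings the constant below Newton's $\omega/2$.

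We have counted factorizations and solves, in exact arithmetic. The step (1.3) also needs $m_k$ products with $F'(z_k)$, storage for $O(m_k)$ vectors and $O(m_k^2n)$ further operations. The polynomial factors in Theorems 3.1(iii) and 3.2 have not been optimized. The comparison with Newton's method is therefore a worst-case statement about long cycles, and we make no claim about practical running times. The lower bounds use dimension $s+1$, and they do not cover unpreconditioned steps or products with transposed Jacobians.

We have not determined whether $M=\omega$ can be attained with exactly $p$ iterations; our bound in that case is $1.1\,\omega$. Nor have we determined the optimal rate for symmetric indefinite Jacobians, which arise in equality-constrained optimization. The proof of Lemma 2.3 applies to them, but that of Lemma 2.4 uses definiteness.
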